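# A Short Proof of the Hessian-Trace Generalization Bound: A Volume-based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of the loss Hessian is a common measure of the flatness of a trained neural network. Zhang, Li, and Ju (2024) prove a generalization bound in terms of this trace and the radius of the weight space. Their proof combines a PAC-Bayes theorem, Gaussian smoothing, and uniform convergence of the Hessian, which rests on a covering argument and matrix concentration. We give a self-contained proof that uses only Taylor's formula in one variable, a scalar Chernoff bound, and Markov's inequality. The weights that overfit occupy too little volume to fill a shrunken copy of the hypothesis space, and the loss is nearly constant on each copy. The resulting inequality has the faster rate $(\log n)/n$ in the sample size $n$.

The lower-order term of the original theorem hides a dependence on the dimension. To show that no dependence on any parameter has to be given up, we add a second, independent short proof. It recovers the explicit bound of the original argument, with the same leading term and one error term fewer.

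## 1 Introduction

Flat minima have long been associated with good generalization (Hochreiter & Schmidhuber, 1997). Zhang, Li, and Ju (2024) quantify this association for a loss with values in $[0,C]$ and a Lipschitz Hessian. Suppose the weights lie in a set $\mathcal H\subseteq\mathbb R^p$ of radius $r$, on which the Hessian trace is at most $\alpha$. Their main theorem compares the population loss $L$ with the empirical loss $\hat L$ on $n$ samples. With probability at least $1-\delta$, every $W\in\mathcal H$ satisfies

$$
L(W)\le(1+\epsilon)\hat L(W)+(1+\epsilon)\sqrt{\frac{C\alpha r^2}{n}}+O\big(n^{-3/4}\log(\delta^{-1})\big). \tag{1}
$$

The original proof follows Ju, Li, and Zhang (2022). It applies a PAC-Bayes theorem to the Gaussian-smoothed loss. Removing the smoothing leaves an empirical and a population Hessian trace, which must be compared uniformly in $W$. This takes a net of the weight space and the matrix Bernstein inequality. Finally, the noise variance is optimized.

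Our proof works with the loss itself. A fixed weight vector overfits only with tiny probability, so overfitting weights typically occupy less than an $n^{-p}$ fraction of a convex hypothesis space. Contracting the space toward any $W$ by a factor of $n$ leaves at least an $n^{-p}$ fraction. The contracted copy therefore contains a point that does not overfit, and the losses of this point are within $O(1/n)$ of those of $W$. The contraction is borrowed from the analysis of universal portfolios by Blum and Kalai (1999).

This proves (1) in full. The constant in $O(\cdot)$ depends on $p$ in both proofs, but in different ways. We therefore also give a short proof of the non-asymptotic inequality from which Zhang et al. deduce (1). Its idea is to subtract the Hessian trace from the loss *before* smoothing, so that no traces are left to compare. Table 1 compares the three arguments.

**Table 1:** Proofs of equation (1). The last column treats all parameters other than $n$ as fixed.

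| Proof | Ingredients | Assumptions used on | Bound on $L-(1+\epsilon)\hat L$ |
|---|---|---|---|
| Zhang et al. (2024) | PAC-Bayes theorem, Gaussian KL divergence, Taylor expansion, net, matrix Bernstein, variance tuning | $\mathbb R^p$ | $(1+\epsilon)\sqrt{C\alpha r^2/n}+O(n^{-3/4})$ |
| **Main proof** (Theorem 2.2) | One-variable Taylor expansion, Chernoff, Markov | Convex hull of $\mathcal H$ | $O((\log n)/n)$ |
| Explicit form (Theorem 3.1) | Taylor expansion, Chernoff, Markov, Gaussian shift, variance tuning | $\mathbb R^p$ | $(1+\epsilon)\sqrt{C\alpha r^2/n}+O(n^{-3/4})$ |

**Organization:** Section 2 states the theorem and outlines the main proof, and Section 3 gives the explicit form. Sections 4 and 5 discuss earlier work and limitations. The entire main proof is in Appendix A.1, and the explicit form is proved in Appendix B. Neither uses a lemma of Zhang et al. or any cited result from learning theory.

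## 2 Our Approach

### 2.1 Problem Setup

For an example $z=(x,y)$ and weights $W\in\mathbb R^p$, write $\ell_z(W)=\ell(f_W(x),y)$, assumed jointly measurable. Throughout, $z$ ranges over the support of the data distribution $\mathcal D$. Given independent samples $z_1,\dots,z_n\sim\mathcal D$, let

$$
\hat L(W)=\frac1n\sum_{i=1}^n\ell_{z_i}(W),\qquad L(W)=\mathbb E_{z\sim\mathcal D}\,\ell_z(W).
$$

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\Delta\ell_z=\mathrm{Tr}[\nabla^2\ell_z]$ for the Hessian trace. Let $\mathcal K$ be the convex hull of the hypothesis space $\mathcal H$. Thus $\mathcal K=\mathcal H$ when $\mathcal H$ is a ball, as in fine-tuning with a distance constraint.

**Assumption 2.1.** Every $W\in\mathcal H$ has $\|W\|\le r$. For every $z$, the function $\ell_z$ is twice differentiable, and for all $V,W\in\mathcal K$,

$$
0\le\ell_z(W)\le C,\qquad \|\nabla^2\ell_z(V)-\nabla^2\ell_z(W)\|\le\rho\|V-W\|.
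$$

As in Zhang et al., let $\alpha=\sup_{W\in\mathcal H}\sup_z\Delta\ell_z(W)$. Equation (1) presupposes $\alpha\ge0$.

### 2.2 Generalization Guarantee and Proof Sketch

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $W\in\mathcal H$ and all $\epsilon\in(0,1]$,*

$$
L(W)\le(1+\epsilon)\hat L(W)+\frac{2C\big(p\log n+\log(\delta^{-1})\big)}{\epsilon n}+\frac{18(C+\rho r^3)}{n}. \tag{2}
$$

*In particular, the bound (1) of Zhang et al. holds.*

**Proof Sketch:** Let $u=\log(n^p/\delta)$, and call $V\in\mathcal K$ *bad* if

$$
L(V)-\hat L(V)>\sqrt{2CL(V)u/n}. \tag{3}
$$

By the Chernoff bound, each $V$ is bad with probability at most $\delta n^{-p}$. By Markov's inequality, with probability at least $1-\delta$, the bad points occupy less than an $n^{-p}$ fraction of $\mathcal K$. Hence every set $(1-\frac1n)W+\frac1n\mathcal K$ contains a point $V$ that is not bad. A bounded function on $[0,1]$ with a Lipschitz second derivative has bounded difference quotients. So replacing $V$ by $W$ changes each loss by $O(1/n)$, which gives (2). Appendix A.1 contains the details.

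**Remark 2.3** (Relation to the original statement).

- *Uniformity.* One event covers all $W$, so the bound applies to weights chosen from the data, as Zhang et al. intend.
- *Hidden constants.* The constant in (1) depends on $p,C,\rho,r,\epsilon$. This is also so in the original proof, which absorbs a term $\sigma^2\sqrt{p/n}$ and the third moment of a $p$-dimensional Gaussian into the remainder.
- *Range of $\delta$.* The original proof absorbs terms free of $\delta$ into $\log(\delta^{-1})$. Thus (1) is meant for $\delta$ bounded away from one, say $\delta\le1/2$. Inequality (2) has no such restriction.
- *Domain.* The original statement asks for a Lipschitz Hessian within the hypothesis space. Its proof uses this property, and boundedness, on all of $\mathbb R^p$, because Gaussian noise has full support. We need them only on $\mathcal K$. For an arbitrary nonconvex set $\mathcal H$, a Lipschitz condition on $\mathcal H$ alone does not suffice for the uniform bound (Appendix A.2).

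## 3 Explicit Dependence on the Hessian Trace

Theorem 2.2 proves (1) without using its Hessian term. If the parameters may vary with $n$, one should instead compare with the explicit inequality reached in the original proof. We recover it under the assumptions used there.

**Theorem 3.1.** *Suppose Assumption 2.1 holds with $\mathbb R^p$ in place of $\mathcal K$, and that $\alpha,r>0$. Fix $\epsilon>0$ and $\delta\in(0,1)$, and set*

$$
\gamma=\frac{\epsilon}{1+\epsilon},\qquad \sigma^2=\frac r\gamma\sqrt{\frac{C}{\alpha n}},\qquad \kappa=\rho\,p^{3/2}\sigma^3 .
$$

*With probability at least $1-\delta$, for all $W\in\mathcal H$,*

$$
L(W)\le(1+\epsilon)\left(\hat L(W)+\sqrt{\frac{C\alpha r^2}{n}}+4\kappa+\frac{C\log(\delta^{-1})}{\gamma n}\right). \tag{4}
$$

Since $\kappa=O(n^{-3/4})$, this again gives (1).

**Proof Sketch:** Gaussian noise of variance $\sigma^2$ adds about $\frac{\sigma^2}2\Delta\ell_z$ to the loss. We cancel this term in advance by defining the corrected loss

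$$
h_z(V)=\mathrm{clip}\Big(\ell_z(V)+\frac{\sigma^2}{2}\big(\alpha-\Delta\ell_z(V)\big)\Big), \tag{5}
$$

where $\mathrm{clip}$ is the projection onto $[0,2C]$. The Gaussian average of $h_z$ around $W\in\mathcal H$ is $\ell_z(W)+\sigma^2\alpha/2$, up to an error of $2\kappa$. The shift $\sigma^2\alpha/2$ is the same for every example, so it needs no concentration argument. A Gaussian change of variables then gives (4). See Appendix B.

**Remark 3.2.** Our $\sigma$ is the one chosen by Zhang et al. (2024, Appendix A.1.1), whose $\beta$ equals $1-\gamma$. Their remainder has three terms. The Taylor term and the confidence term appear in (4), larger by at most absolute constant factors. (Their Taylor constant absorbs a Gaussian third moment of order $p^{3/2}$.) Their third term comes from uniform convergence of the Hessian and has order $\sigma^2\alpha p/\sqrt n$ up to a logarithm. It is absent from (4).

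## 4 Discussions and Related Work

The bound (1) is due to Zhang et al. (2024), and its proof strategy to Ju et al. (2022). We know of no other proof of it. The closest recent work is by Lemire Paquin, Chaib-Draa, and Giguère (2026), who obtain different flatness bounds for deterministic predictors. They also smooth the original loss, and they control the smoothing error uniformly through Rademacher complexity. The correction (5) removes the need for such a step in our setting.

The ingredients of our main proof are classical. Rates of order $p\log(n)/n$ for parametric classes are known from covering arguments (Haussler, 1992) and from PAC-Bayes bounds with uniform priors (Alquier, 2021, Section 4.4). The shrunken copy comes from Blum and Kalai (1999), and Hazan, Agarwal, and Kale (2007) use it for general convex sets. Lemma A.1 is the standard lower-tail estimate for nonnegative variables (see Maurer, 2003), and Lemma A.2 is an inequality of Landau–Kolmogorov type. Our contribution is to observe that the hypotheses of (1) already imply such a rate, and that these few steps prove it. Unlike the usual covering argument, the proof needs no net, covering-number estimate, or bound on the gradient norm.

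The change of measure in Appendix B is the usual proof of the linear PAC-Bayes bound (Catoni, 2007; McAllester, 2013), written out for Gaussians. Subtracting a Laplacian to undo smoothing is also an old idea, related to bias correction for kernel smoothers (Stuetzle & Mittal, 1979). We have not seen it used to avoid uniform convergence of the Hessian.

## 5 Conclusion and Limitations

The Hessian-trace generalization bound follows from a scalar tail bound, a one-variable Taylor estimate, and a comparison of volumes. Its explicit form follows from correcting the loss before smoothing it. Neither proof requires concentration of the Hessian.

**Limitations:** Inequality (2) is uninformative when $p$ exceeds $n$. It shows that the Hessian term in (1) is redundant when $n$ grows with the other parameters fixed. It does not show that flatness is irrelevant for over-parameterized networks. Inequality (4) keeps the dimension-free leading term, but its Taylor remainder depends on $p$, as the original one does.

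## A Omitted Proofs from Section 2

### A.1 Proof of the Generalization Bound

We need one probabilistic estimate and one from calculus.

**Lemma A.1.** *Let $\bar Y$ be the average of $n$ independent copies of a random variable $Y\in[0,B]$ with mean $\mu$. For all $\lambda,u>0$,*

$$
\mathbb E\,e^{\lambda n(\mu-\bar Y)}\le e^{n\lambda^2B\mu/2}
\qquad\text{and}\qquad
\Pr\Big[\mu-\bar Y>\sqrt{2B\mu u/n}\Big]\le e^{-u}.
$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $Y^2\le BY$,

$$
\mathbb E\,e^{-\lambda Y}\le1-\lambda\mu+\lambda^2B\mu/2\le e^{-\lambda\mu+\lambda^2B\mu/2}.
$$

Independence gives the first claim. The second is trivial if $\mu=0$. Otherwise it follows from the first by Markov's inequality with $\lambda=\sqrt{2u/(nB\mu)}$. ∎

**Lemma A.2.** *Under Assumption 2.1, for all $z$, all $W,X\in\mathcal K$, and all $t\in(0,1]$,*

$$
\big|\ell_z\big((1-t)W+tX\big)-\ell_z(W)\big|\le6(C+\rho r^3)\,t.
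$$

*Proof.* Let $\phi(t)=\ell_z((1-t)W+tX)\in[0,C]$. As $\|X-W\|\le2r$, the function $\phi''$ is $8\rho r^3$-Lipschitz on $[0,1]$. By Taylor's formula, the quotient $(\phi(t)-\phi(0))/t$ is within $\eta=\frac43\rho r^3$ of the affine function $A(t)=\phi'(0)+\frac t2\phi''(0)$. In particular, $|A(\frac12)|\le2C+\eta$ and $|A(1)|\le C+\eta$. These two values determine $A$:

$$
|A(t)|=\big|2(1-t)A(\tfrac12)+(2t-1)A(1)\big|\le5C+3\eta .
$$

Hence the quotient has absolute value at most $5C+4\eta\le6(C+\rho r^3)$. ∎

*Proof of Theorem 2.2.* Let $\pi$ be the uniform probability measure on $\mathcal K$. Volume is taken in the affine hull of $\mathcal K$, whose dimension is some $d\le p$. Let $u=\log(n^p/\delta)$, and let $\mathcal B\subseteq\mathcal K$ be the random set of points satisfying (3).

By Lemma A.1, each point belongs to $\mathcal B$ with probability at most $\delta n^{-p}$. Fubini's theorem gives $\mathbb E\,\pi(\mathcal B)\le\delta n^{-p}$. By Markov's inequality, with probability at least $1-\delta$,

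$$
\pi(\mathcal B)<n^{-p}.
$$

Fix a sample for which this holds, and take any $W\in\mathcal H$ and $\epsilon\in(0,1]$.

By convexity, the set $(1-\frac1n)W+\frac1n\mathcal K$ lies in $\mathcal K$. Its measure is $n^{-d}\ge n^{-p}$, so it contains a point $V\notin\mathcal B$. With $\gamma=\epsilon/(1+\epsilon)$, the AM–GM inequality gives

$$
L(V)-\hat L(V)\le\sqrt{\frac{2CL(V)u}{n}}\le\gamma L(V)+\frac{Cu}{2\gamma n}.
$$

Rearranging and using $(1+\epsilon)^2\le4$, we obtain

$$
L(V)\le(1+\epsilon)\hat L(V)+\frac{2Cu}{\epsilon n}.
$$

By Lemma A.2 with $t=1/n$, replacing $V$ by $W$ changes each of $L$ and $\hat L$ by at most $6(C+\rho r^3)/n$. Since $2+\epsilon\le3$, this proves (2).

Finally, $\log n\le4n^{1/4}$. So for $\delta\le1/2$, the last two terms of (2) are $O(n^{-3/4}\log(\delta^{-1}))$. Adding the nonnegative term $(1+\epsilon)\sqrt{C\alpha r^2/n}$ yields (1). ∎

### A.2 An Example for Remark 2.3

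We show that (1) can fail uniformly over a nonconvex $\mathcal H$ if the Hessian is Lipschitz only on $\mathcal H$. No proof in this paper depends on this example.

Let the data space consist of disjoint blocks $Z_1,Z_2,\dots$. Block $Z_m$ has $2^m$ equally likely points and total probability $1/(m(m+1))$. Enumerate all nonempty subsets of individual blocks as $S_1,S_2,\dots$. Take $\mathcal H=\{1/k:k\ge1\}\subset\mathbb R$. Choose smooth functions $b_k:\mathbb R\to[0,1]$ with disjoint supports and with $b_k=1$ near $1/k$, and define

$$
\ell_z(w)=\sum_{k:\,z\in S_k}b_k(w).
$$

Each sum is finite, so $\ell_z$ is smooth with values in $[0,1]$. Its second derivative vanishes on $\mathcal H$. Hence the Hessian is Lipschitz on $\mathcal H$, and $\alpha=0$.

Given any $n$ samples, choose $m$ with $2n\le2^m<4n$, and let $S_k$ be the set of unsampled points of $Z_m$. Then $\hat L(1/k)=0$, whereas $L(1/k)\ge1/(2m(m+1))=\Omega(1/\log^2n)$. This contradicts (1) for large $n$.

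## B Omitted Proofs from Section 3

Throughout this section, $U\sim\mathcal N(0,\sigma^2I_p)$. We first compute the Gaussian average of the corrected loss (5).

**Lemma B.1.** *In the setting of Theorem 3.1, for all $z$ and all $W\in\mathcal H$,*

$$
\Big|\mathbb E_U\,h_z(W+U)-\ell_z(W)-\frac{\sigma^2\alpha}{2}\Big|\le2\kappa .
$$

*Proof.* By Cauchy–Schwarz, $\mathbb E\|U\|\le\sigma\sqrt p$ and $\mathbb E\|U\|^3\le\sigma^3p\sqrt{p+2}\le2\sigma^3p^{3/2}$. For $a>0$, the second-order Taylor expansion of $\ell_z(W+aU)$ has error at most $\rho a^3\|U\|^3/6$. Taking expectations,

$$
\Big|\mathbb E_U\,\ell_z(W+aU)-\ell_z(W)-\frac{a^2\sigma^2}{2}\Delta\ell_z(W)\Big|\le\frac{a^3\kappa}{3}. \tag{6}
$$

With $a=\sqrt2$, this gives $\sigma^2|\Delta\ell_z(W)|\le C+\kappa$ for all $z$ and $W$, and hence also $\sigma^2\alpha\le C+\kappa$. For $W\in\mathcal H$, it follows that

$$
b:=\frac{\sigma^2}{2}\big(\alpha-\Delta\ell_z(W)\big)\in[0,\,C+\kappa].
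$$

Thus $\ell_z(W+U)+b$ lies in $[0,2C+\kappa]$, and clipping moves it by at most $\kappa$. Since $\mathrm{clip}$ is $1$-Lipschitz and $\Delta\ell_z$ is $p\rho$-Lipschitz,

$$
\big|h_z(W+U)-\ell_z(W+U)-b\big|\le\kappa+\frac{\sigma^2}{2}p\rho\|U\|.
$$

The right side has expectation at most $3\kappa/2$. Combining this with (6) for $a=1$ gives a total error of at most $3\kappa/2+\kappa/3\le2\kappa$. ∎

*Proof of Theorem 3.1.* Define

$$
F(V)=\frac{\gamma n}{C}\Big((1-\gamma)\,\mathbb E_z\,h_z(V)-\frac1n\sum_{i=1}^nh_{z_i}(V)\Big).
$$

For each $V$, Lemma A.1 with $B=2C$ and $\lambda=\gamma/C$ shows that $e^{F(V)}$ has mean at most one over the sample. By Fubini's theorem and Markov's inequality, $\mathbb E_U\,e^{F(U)}\le\delta^{-1}$ with probability at least $1-\delta$.

On this event, take any $W\in\mathcal H$. Translating the Gaussian integral by $W$ and applying Jensen's inequality,

$$
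\delta^{-1}\ge\mathbb E_U\exp\Big(F(W+U)-\frac{\langle W,U\rangle}{\sigma^2}-\frac{\|W\|^2}{2\sigma^2}\Big)\ge\exp\Big(\mathbb E_U\,F(W+U)-\frac{r^2}{2\sigma^2}\Big).
$$

By Lemma B.1,

$$
\frac{C}{\gamma n}\,\mathbb E_U\,F(W+U)\ge(1-\gamma)L(W)-\hat L(W)-\frac{\gamma\sigma^2\alpha}{2}-4\kappa .
$$

Together, these inequalities give

$$
(1-\gamma)L(W)\le\hat L(W)+\frac{\gamma\sigma^2\alpha}{2}+\frac{Cr^2}{2\gamma n\sigma^2}+4\kappa+\frac{C\log(\delta^{-1})}{\gamma n}.
$$

By the choice of $\sigma$, the second and third terms on the right each equal $\frac12\sqrt{C\alpha r^2/n}$. Multiplying by $1/(1-\gamma)=1+\epsilon$ proves (4). ∎
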